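# A Simulation Algorithm for Belief Networks with Running Time Subpolynomial in $1/\Pr[e]$

Claude

*Autonomous unpublished manuscript*

### Abstract

Simulation algorithms for belief networks slow down when the evidence $e$ is improbable: logic sampling spends $1/\Pr[e]$ trials on each usable sample. We ask whether this cost belongs to the inference problem or only to the samplers. We consider networks in which each finding depends on a bounded number of unobserved nodes, with no restriction on the size, the treewidth, the number of findings, or the conditional probabilities. For every $\gamma>0$, we give an algorithm that samples the posterior distribution, and computes $(\epsilon,\delta)$-estimates of $\Pr[e]$, in time $\Pr[e]^{-\gamma}$ times a fixed polynomial. The algorithm reduces inference to exact counting problems of size $O(\ln(1/\Pr[e]))$, which it solves with a recent subexponential counting algorithm. The main difficulty comes from arbitrarily rare causes. We prove that a random selection of these causes, supplemented by a few that the evidence demands, determines $\Pr[e]$ to within a small power. Without the counting algorithm, we obtain a variant of likelihood weighting whose exponent is smaller than one.

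# 1 Introduction

A diagnostic belief network typically describes many faults, each of them rare. The cases brought to such a network present abnormal findings, so the evidence $e$ has small probability. These are the cases on which simulation performs worst.

[Dagum and Horvitz, 1993] quantify the difficulty. Both versions of logic sampling [Henrion, 1988] pay a factor $1/\Pr[e]$, one in the number of samples and the other in the time per sample. Likelihood weighting [Shachter and Peot, 1990] pays $a/\Pr[e]$, where the largest weight $a$ may equal 1. Schemes built on straight simulation [Pearl, 1987] pay a mixing time that may be exponential. The optimality studied in that analysis concerns when to stop a given sampler. It leaves open whether every algorithm must pay a fixed power of $1/\Pr[e]$.

We show that no fixed power is necessary when each finding has boundedly many unobserved ancestors. This class includes all networks of bounded depth and in-degree. For every $\gamma>0$, the factor $1/\Pr[e]$ can be replaced by $\Pr[e]^{-\gamma}$.

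The appendix of [Dagum and Horvitz, 1993] assumes that conditional probabilities exceed a fixed constant. We make no such assumption, and most of the new ideas are needed for that reason. The proof is self-contained apart from standard results and one exact counting algorithm, which we state as Theorem 3.1.

# 2 Belief Networks and Coin Tosses

We consider networks of binary nodes with rational conditional probabilities. Let $n$ be the length of the input in bits, so that every event of positive probability has probability at least $2^{-n}$. A *finding* is an observed node. An $(\epsilon,\delta)$-*estimate* of $\phi$, for $\epsilon,\delta\in(0,1)$, lies between $\phi/(1+\epsilon)$ and $\phi(1+\epsilon)$ with probability at least $1-\delta$.

**Definition 2.1** *The* ancestry *of a finding consists of the finding and of the unobserved nodes that reach it by a directed path through unobserved nodes. The* width *of the evidence is the largest size of an ancestry.*

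A two-layer network whose findings have at most $r$ parents has width at most $r+1$. Nodes with boundedly many values can be coded in binary, at the cost of a constant factor in the width.

As in encodings for weighted model counting [Sang et al., 2005], we toss an independent coin for each row of each conditional probability table. We clamp the findings to their observed values. Each unobserved node copies the coin of the row that its parents select. We *accept* the tosses if the selected coin of each finding agrees with the observed value. Acceptance has probability $\Pr[e]$, and, given acceptance, the unobserved nodes have their posterior distribution.

Remove the deterministic coins, and name the faces of the other $m$ coins so that coin $i$ is *on* with probability $p_i\in(0,\frac12]$. Let $\pi=\prod_i\pi_i$ be the joint distribution. We identify an outcome with the set of coins that are on, and write $y+i$ for $y\cup\{i\}$.

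A *literal* specifies the face of one coin. A *term* is a nonempty set of at most $k$ literals on distinct coins. If the evidence has width at most $k$, each way of contradicting a finding is described by a term, with at most one literal for each node of the ancestry. Thus we obtain a list of *forbidden* terms, fewer than $2^k$ for each finding. The accepted set $\mathcal A$ consists of the outcomes at which all forbidden terms are false. We write

$$\phi=\pi(\mathcal A)=\Pr[e],\qquad L=\ln(1/\phi).$$

The notation $O^*$ hides a constant that depends on $k$ and $\gamma$, and a polynomial of absolute degree in $n$ and $\ln(1/\epsilon\delta)$.

# 3 Earlier Analyses of Running Time

Improved stopping rules [Dagum et al., 2000] are optimal for a given source of samples. The bounded-variance algorithm [Dagum and Luby, 1997] is efficient when the findings are few and their conditional probabilities are not extreme. Adaptive importance sampling [Cheng and Druzdzel, 2000] often performs well on improbable evidence. We know of no published worst-case bound with an exponent of $1/\Pr[e]$ below one for all networks of a given width $k\ge3$.

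The closest results concern fair coins, where $\phi$ is the density of solutions of a $k$-CNF formula. One solution can be found in time $O^*(\phi^{-(1-1/k)})$ [Calabro et al., 2008]. [Cardinal et al., 2017] sample solutions in time $O^*(\phi^{-0.617})$ when $k=2$, and ask for any exponent below one when $k=3$. Results for fair coins do not transfer to rare causes, because simulating a coin of bias $p$ multiplies the width by about $\log_2(1/p)$.

Refutations of the Exponential Time Hypothesis were announced by OpenAI and by Anthropic in 2026 (see [Alman et al., 2026]). We use the following counting version, from a recent preprint, as a black box.

**Theorem 3.1** *The satisfying assignments of a CNF formula with $q$ clauses, each of width at most $w$, can be counted in time $2^{O(wq/\sqrt{\log(2+q)})}$, apart from a polynomial in the input length.*

PROOF See [arXiv:2612.34699, Corollary 29]. □

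This bound is subexponential in the size of the formula, which may be arbitrarily larger than $L$. To use it, we need subproblems of size *linear* in $L$. The Sparsification Lemma [Impagliazzo et al., 2001] gives size linear in the number of variables. The method of [Gopalan et al., 2013] gives size polynomial in $L$, for fair coins.

We also need a weighted form of the Satisfiability Coding Lemma [Paturi et al., 1999]. A coin is *critical* at $z\in\mathcal A$ if flipping it gives an outcome outside $\mathcal A$. Put

$$h(z)=\sum_{i\text{ critical at }z}\ln\frac1{\pi_i(z_i)}.$$

**Lemma 3.2** $\ \sum_{z\in\mathcal A}\pi(z)\exp(h(z)/k)\le1$.

PROOF Consider the following *forcing pass*. Visit the coins in a uniformly random order $\sigma$. Exclude a face if, with the earlier coins, it makes a forbidden term true. If both faces are excluded, fail. If one is excluded, *force* the other. Otherwise, toss the coin.

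Given $\sigma$, the pass outputs $z\in\mathcal A$ with probability $\pi(z)/w(z,\sigma)$, where $w(z,\sigma)$ is the product of $\pi_i(z_i)$ over the forced coins. Flipping a critical coin makes true a forbidden term that involves it. The coin is forced if it comes last in that term, which has probability at least $1/k$. Hence

$$\sum_{z\in\mathcal A}\pi(z)\,\mathbf E_\sigma\frac1{w(z,\sigma)}\le1,\qquad \mathbf E_\sigma\ln\frac1{w(z,\sigma)}\ge\frac{h(z)}k. \tag{1}$$

Jensen's inequality completes the proof. □

# 4 Partial Simulation of Rare Causes

## 4.1 Overview

Logic sampling rounds the probability of each coin at random to 0 or 1. We round only the probabilities below $1/D$, for a large constant $D$, and we round them to 0 or $1/D$. We call this step *thinning*.

Thinning alone fails, since the evidence may demand a particular rare cause that is almost never kept. We therefore allow an outcome to be *repaired* by turning rare coins on, at a penalty slightly smaller than the one their probabilities impose. An entropy calculation then shows that the choice of the coins that are kept matters little. Combining a random subset with a bounded search recalls monotone local search [Fomin et al., 2019], and the role of the random subset resembles its role in the spread lemma [Alweiss et al., 2021].

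Fix $\alpha$ such that $1/\alpha$ is an integer of size at least $2k$. Put $b=2k^2(k+1)(3^k+1)$. Fix an integer $D_0$ such that every $D\ge D_0$ satisfies

$$D^\alpha\ge2/\alpha,\qquad b\ln D\le\alpha D. \tag{2}$$

In particular, $D\ge4k/\alpha$. Throughout this section, $\phi>0$ and $D\ge D_0$ is an integer.

## 4.2 Repairs

Call coin $i$ *rare* if $p_i<1/D$, and give it the *score*

$$\lambda_i=\frac{p_i}{\alpha}(Dp_i)^{-\alpha}.$$

Equation 2 gives

$$\lambda_i\le\frac1k,\qquad \frac{p_i}{\lambda_i}\le\alpha,\qquad 1+\frac{\lambda_i}{p_i}\le p_i^{-\alpha}. \tag{3}$$

For the first inequality, $\lambda_i\le1/(\alpha D)$. For the last, each summand is at most $\frac12p_i^{-\alpha}$.

A *repair* of an outcome $y$ is a set $T$ of rare coins, disjoint from $y$, with $y\cup T\in\mathcal A$. It is *minimal* if no proper subset is a repair. Put $\lambda(T)=\prod_{i\in T}\lambda_i$, and define

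$$G(y)=\sum_{T\text{ a minimal repair of }y}\lambda(T),\qquad \Gamma=\mathbf E_\pi G.$$

Let $\rho(y,T)=\pi(y)\lambda(T)/\Gamma$ be the associated distribution on outcomes and their minimal repairs. Note that if $T$ is a minimal repair of $y$ and $T_0\subseteq T$, then $T\setminus T_0$ is a minimal repair of $y\cup T_0$.

**Lemma 4.1** *We have $G\le1$, $\ \phi\le\Gamma\le\phi^{1-\alpha k}$, and $\mathbf E_\rho\,h(y\cup T)\le2kL$.*

PROOF If $y\in\mathcal A$, then $G(y)=1$, so $\Gamma\ge\phi$. Otherwise some forbidden term is true at $y$, and every repair contains one of its coins. Thus $G(y)\le\sum_i\lambda_iG(y+i)$, where the sum is over at most $k$ rare coins outside $y$. Downward induction on $|y|$ gives $G\le1$.

Every coin of a minimal repair is on and critical at $z=y\cup T$. Also, $\pi(y)\le\pi(z)\prod_{i\in T}p_i^{-1}$. Summing over the subsets of the rare coins that are on and critical at $z$, and using Equation 3, we get

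$$\sum_{(y,T):\,y\cup T=z}\pi(y)\lambda(T)\le\pi(z)\exp(\alpha h(z)).$$

Hölder's inequality and Lemma 3.2 now give $\Gamma\le\phi^{1-\alpha k}$. Since $\alpha\le1/(2k)$, the same bound and Lemma 3.2 give $\mathbf E_\rho\exp(h/2k)\le1/\Gamma\le1/\phi$. Jensen's inequality gives the last claim. □

Next we bound the effect of one rare coin $i\notin y$. Let $G_i^+(y)$ be the total score of the minimal repairs of $y$ that contain $i$. Let $G_i^-(y)$ be the total score of the minimal repairs $T$ of $y$ with $(y\cup T)+i\notin\mathcal A$. In both cases, $i$ is critical at $y\cup T$. It is on in the first case and off in the second.

**Lemma 4.2** $\ -G_i^-(y)\le G(y+i)-G(y)\le G_i^+(y)/\lambda_i$.

PROOF Let $T$ be a minimal repair of $y+i$. Then $T+i$ contains a minimal repair $T_0$ of $y$. If $i\in T_0$, the minimality of $T$ forces $T_0=T+i$, and such sets $T$ have total score at most $G_i^+(y)/\lambda_i$. If $i\notin T_0$, then $T\setminus T_0$ is a minimal repair of $(y+i)\cup T_0$. Such sets $T$ have total score at most

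$$\sum_{T_0}\lambda(T_0)\,G((y+i)\cup T_0)\le G(y),$$

because $G\le1$. This proves the upper bound.

Now let $T$ be a minimal repair of $y$ that is not counted in $G_i^-(y)$. Then $T\setminus\{i\}$ repairs $y+i$, so it contains a minimal repair $T_0$ of $y+i$. The set $T\setminus T_0$ is a minimal repair of $y\cup T_0$. Such sets $T$ therefore have total score at most $\sum_{T_0}\lambda(T_0)G(y\cup T_0)\le G(y+i)$. This proves the lower bound. □

## 4.3 Thinning

Let $S$ contain each rare coin independently with probability $Dp_i$. Let $\pi_S$ be the product distribution in which the coins of $S$ have bias $1/D$, the other rare coins are off, and the remaining coins are unchanged. The average of $\pi_S$ is $\pi$, so

$$\Gamma_S=\mathbf E_{\pi_S}G$$

has mean $\Gamma$.

For $f\ge0$, write $\mathrm{Ent}\,f=\mathbf E[f\ln(f/\mathbf Ef)]$. We use three standard facts [Boucheron et al., 2013, Chapter 4].

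- Ent is convex and positively homogeneous.
- For a function of independent variables, $\mathrm{Ent}\,f\le\sum_i\mathbf E\,\mathrm{Ent}_if$, where $\mathrm{Ent}_i$ acts on the $i$th variable alone.
- For every constant $u>0$, $\ \mathrm{Ent}\,f\le\mathbf E[f\ln(f/u)-f+u]\le\mathbf E(f-u)^2/u$.

**Theorem 4.3** $\ \mathrm{Ent}\,\Gamma_S\le4\alpha kL\,\Gamma$.

PROOF Fix a rare coin $i$, and let $\xi$ be the indicator of $i\in S$. For $y\not\ni i$, put $\Delta=G(y+i)-G(y)$. Given the rest of $S$, the quantity $\Gamma_S$ is an average over such $y$ of $G(y)+\xi\Delta/D$, with weights that do not depend on $\xi$. By convexity, and then by averaging over the rest of $S$,

$$\mathbf E\,\mathrm{Ent}_i\,\Gamma_S\le\sum_{y\not\ni i}\frac{\pi(y)}{1-p_i}\,\mathrm{Ent}\bigl(G(y)+\xi\Delta/D\bigr).$$

Suppose that $\Delta\ge0$. A constant has entropy zero, so the entropy on the right is at most

$$\mathrm{Ent}(\xi\Delta/D)=p_i\Delta\ln\frac1{Dp_i}\le\alpha\,G_i^+(y)\ln\frac1{p_i},$$

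by Lemma 4.2 and Equation 3. Suppose instead that $\Delta<0$. Then $|\Delta|\le G(y)$, and the choice $u=G(y)$ bounds the entropy by

$$\frac{p_i\Delta^2}{D\,G(y)}\le\frac{p_i|\Delta|}D\le\alpha\,G_i^-(y)\ln\frac1{1-p_i}.$$

In each case, the logarithm is the contribution of coin $i$ to $h(y\cup T)$ for the repairs $T$ being counted. Since $1-p_i\ge\frac12$, summing over $i$ gives

$$\mathrm{Ent}\,\Gamma_S\le2\alpha\,\Gamma\,\mathbf E_\rho\,h(y\cup T).$$

Lemma 4.1 completes the proof. □

## 4.4 The Choice of Scale

Searching for a repair will cost a fixed power of $D$ for each of its coins. We therefore need a scale at which $|T|\ln D$ is much smaller than $L$. Let $D_j=D_0^{2^j}$. For an integer $\Lambda\ge1$, put

$$t=\left\lfloor\frac{8\alpha k\Lambda}{\ln D}\right\rfloor,\qquad R=\exp(16\alpha k\Lambda+2).$$

Let $\Gamma'_S$ be the part of $\Gamma_S$ contributed by repairs with at most $t$ coins.

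**Theorem 4.4** *If $L\le\Lambda$, then for some $j\in\{1,\dots,1/\alpha\}$ the scale $D=D_j$ satisfies*

$$\mathbf P[\Gamma'_S\ge\phi/4]\ge\frac1{4R}.$$

PROOF Write $\Gamma^{(j)}$ and $\rho_j$ for the quantities at scale $D_j$. A minimal repair at scale $D_j$ is also one at scale $D_{j-1}$, where its score is larger by the factor $D_j^{\alpha|T|/2}$. By Jensen's inequality,

$$\ln\Gamma^{(j-1)}-\ln\Gamma^{(j)}\ge\frac\alpha2\,\ln D_j\;\mathbf E_{\rho_j}|T|.$$

By Lemma 4.1, the left sides sum to at most $\alpha kL$. Hence some $j\le1/\alpha$ has $\ln D_j\,\mathbf E_{\rho_j}|T|\le2\alpha kL$. Fix this scale. Markov's inequality gives $\rho(|T|>t)\le\frac14$.

Extend $\rho$ to triples by $\rho(S,y,T)=\mathbf P[S]\,\pi_S(y)\lambda(T)/\Gamma$. The marginal of $S$ has density $f=\Gamma_S/\Gamma$ with respect to $\mathbf P$. Since $f\ln f\ge-\frac12$, Theorem 4.3 gives $\mathbf E_\rho(\ln f)_+\le4\alpha k\Lambda+\frac12$. Thus $\rho(f>R)\le\frac14$.

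It follows that $\Gamma'_S\,\mathbf 1[f\le R]$ has mean at least $\Gamma/2$ under $\mathbf P$. This variable never exceeds $R\Gamma$. It is therefore at least $\Gamma/4\ge\phi/4$ with probability at least $1/(4R)$. □

# 5 Reduction to Small Exact Problems

A thinned problem may still be very large. We now split it into a few pieces of size $O(\Lambda)$. The repairs are discovered along the way, so we need a form of the Sparsification Lemma that receives its terms one at a time.

A *test* reveals whether a chosen term is true at an unknown outcome $y$. It is *positive* if the term is true. A *transcript* is a sequence of tests with their results.

**Lemma 5.1** *Let $B\ge4k$ be an integer. There is a deterministic polynomial-time procedure that is presented with terms, adaptively, and uses tests to report whether each is true at $y$. Suppose that at most $t+1$ of the presented terms are true. Then, for some $v\ge0$, the final transcript implies the falsity of $v$ terms on pairwise disjoint sets of coins, and it contains at most*

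$$Q(v)=vB^{3^k-1}+t+1\ \text{ tests, of which at most }\ Y(v)=\frac{2k^2v}B+t+1\ \text{ are positive.}$$

PROOF See Appendix, Part I. □

Call a quantity *modest* if it is at most $C\exp(c\,\alpha\Lambda)$, where $c$ depends only on $k$, and $C$ depends only on $k$ and $\alpha$.

**Theorem 5.2** *Let $\Lambda\ge1$ be an integer, and let $\eta=2^{-\Lambda}$. There is a modest $\kappa$, independent of the instance, and an algorithm whose output $\mu$ satisfies*

$$\kappa^{-1}(\phi+\eta)\le\mu\le\kappa(\phi+\eta)$$

*with probability at least $\frac34$, for every $\phi\ge0$. Its running time is a modest multiple of a polynomial in $n$ and $\Lambda$.*

PROOF Fix a scale $D$ and a set $S$, and put $B=D^{k+1}$. Call a coin *live* if it is not rare or belongs to $S$. Under $\pi_S$, a term on live coins is true with probability at least $D^{-k}$.

*The search.* Given an *advice* string in $\{1,\dots,k\}^t$, we search for a repair of an outcome $y\sim\pi_S$. Start with $T=\emptyset$, and scan the forbidden terms for the first one that is true at $y\cup T$. Literals on coins that are in $T$, or are not live, are evaluated directly. If they do not settle the term, its remaining literals are presented to the procedure of Lemma 5.1, which keeps its state from scan to scan.

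If no forbidden term is true, the search *succeeds* with $T$. Otherwise the next advice symbol selects a literal of the term found. If this literal says that a rare coin is off, we add the coin to $T$ and scan again. In every other case, including exhausted advice, the search fails.

At most $t+1$ presented terms are true. Every minimal repair $T^*$ with $|T^*|\le t$ is found under some advice. Indeed, while $T\subsetneq T^*$, the scan finds a term that is true at $y\cup T$ and false at $y\cup T^*$, and this term involves a coin of $T^*\setminus T$.

*The number of runs.* A *run* is an advice string together with a complete transcript. Its *cell* is the set of outcomes that produce it. For fixed advice, a run is determined by its string of test results, and no such string is a prefix of another. Pad these strings with negative results.

For $0<u\le1$, there are at most $u^{-Y}(1+u)^Q$ strings of length $Q$ with at most $Y$ positive entries. Take $u=B^{-3^k}$, so that $uQ(v)\le Y(v)$. There are $k^t\le k^{Y(v)}$ advice strings, and $B\ge4k$. Hence the number of runs within the budgets $Q(v)$ and $Y(v)$ is at most

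$$B^{(3^k+1)Y(v)}\le D^{b(v/B+t+1)}\le D^b\exp\!\left(8\alpha kb\Lambda+\frac{\alpha v}{D^k}\right)=:N(v).$$

The last inequality uses Equation 2 and the definition of $t$.

A run for which Lemma 5.1 supplies the value $v$ has a cell of probability at most $\exp(-v/D^k)$. Put

$$v_0=\left\lceil2D^k\left((1+4b)\Lambda+\ln(16D^{b+k})\right)\right\rceil,$$

and call a run *short* if it is within the budgets $Q(v_0)$ and $Y(v_0)$. Every other run has $v>v_0$. Since $\alpha k\le\frac12$, the cells of those runs have total probability at most

$$\sum_{v>v_0}N(v)\exp(-v/D^k)\le2D^{b+k}\exp\!\left(4b\Lambda-\frac{v_0}{2D^k}\right)\le\frac\eta8. \tag{4}$$

The number $N(v_0)$ is modest, and $Q(v_0)=O(\Lambda)$ for fixed $k$ and $\alpha$. We enumerate the short runs by trying all advice strings and all strings of results within the budgets. Inconsistent strings give empty cells.

*The statistic.* Let $M_S$ be the largest value of $\lambda(T)\,\pi_S(\text{cell})$ over the short successful runs, or 0 if there are none. On such a cell, $T$ is a repair, so $G\ge\lambda(T)$ because scores are at most 1. Conversely, every pair $(y,T)$ counted in $\Gamma'_S$ is found by some run. With Equation 4, these observations give

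$$\frac{\Gamma'_S-\eta/8}{N(v_0)}\le M_S\le\Gamma_S. \tag{5}$$

*Exact counting.* The cell of a short run is described by $O(\Lambda)$ tests on at most $C_1\Lambda$ live coins, where $C_1$ is a constant. Round their biases to multiples of $2^{-d}$, for a constant $d$ with $2^d\ge2DC_1/\alpha$. Each face has probability at least $1/D$, so the probability of the cell changes by a factor of at most $\exp(\alpha\Lambda)$.

Replace each of these coins by $d$ fair bits. The cell becomes a CNF formula of width at most $kd$ with $O(\Lambda)$ clauses. Theorem 3.1 counts its solutions in time $2^{o(\Lambda)}$, which is modest. It suffices to compute $\lambda(T)$ within a factor 2. We thus obtain $M_S$ within a modest factor.

*The estimate.* At each of the scales $D_1,\dots,D_{1/\alpha}$, draw $\lceil12R\rceil$ independent sets $S$. Output $\eta$ plus the largest computed value of $M_S$.

If $\phi=0$, every $M_S$ is zero. Otherwise, Equation 5 and Lemma 4.1 give

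$$\mathbf EM_S\le\phi^{1-\alpha k}\le\exp(\alpha k\Lambda)(\phi+\eta).$$

Markov's inequality, applied to the sum over all the sets drawn, proves the upper bound with probability at least $0.9$.

The lower bound is immediate if $\phi\le\eta$. Otherwise $L\le\Lambda$. By Theorem 4.4, with probability at least $1-\exp(-3)>0.95$, some set drawn has $\Gamma'_S\ge\phi/4$. For this set, Equation 5 gives $M_S\ge\phi/(8N(v_0))$. □

# 6 Performance Analyses

## 6.1 From Crude Estimates to $(\epsilon,\delta)$-Estimates

The tree walk of [Sinclair and Jerrum, 1989] turns crude estimates into accurate ones. The term $\eta$ lets us use one value of $\Lambda$ throughout the tree, even where the evidence has become far less probable.

**Theorem 6.1** *Fix $k$ and $\gamma>0$. Given a belief network and evidence of width at most $k$ with $\Pr[e]>0$, we can*

1. *sample the unobserved nodes within total variation distance $\delta$ of their posterior distribution, in time $O^*(\Pr[e]^{-\gamma})$; and*
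2. *compute an $(\epsilon,\delta)$-estimate of $\Pr[e]$, in time $O^*(\epsilon^{-2}\Pr[e]^{-\gamma})$.*

*The time bounds hold with probability at least $1-\delta$. No bound on $\Pr[e]$ is needed in advance.*

PROOF We may assume that $m\ge1$. Take $\alpha$ small enough that $\kappa\le C2^{\Lambda/4}$. Medians of independent repetitions reduce the failure probability of Theorem 5.2 at logarithmic cost.

Try $\Lambda=1,2,\dots$, with failure probabilities $\delta/(8\Lambda^2)$, until $\mu\ge2\kappa\eta$. If no call fails, then $\phi\ge\eta$ at that point. The rule stops at the latest when $\phi\ge2\kappa^2\eta$, so $\Lambda\le3L+O(1)$.

Consider the binary tree whose vertices $u$ are the instantiations of initial segments of the coins. Put

$$W(u)=\pi(u)\bigl(\pi(\mathcal A\mid u)+\eta\bigr).$$

At an internal vertex, $W$ is the sum of its values at the two children. Conditioning on $u$ gives another instance with terms of size at most $k$, or a trivial instance. Theorem 5.2 therefore supplies an estimate $\tilde W(u)$ within a factor $\kappa$, with failure probability $\delta2^{-m-3}$. At the leaves we use exact values. We compute each estimate when it is first needed, and store it. For the analysis, regard all the estimates as drawn in advance, and suppose that none fails.

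Give the edge from $u$ to its parent the weight $\tilde W(u)$, and run the lazy weighted random walk from the root. Its stationary distribution is proportional to weighted degree. The degrees in the subtree of a nonroot vertex $u$ sum to at most

$$2m\kappa W(u)\le2m\kappa^2\tilde W(u).$$

A set that avoids the root is covered by the subtrees of its topmost vertices, whose parent edges leave the set. One side of every cut avoids the root. Hence the conductance $\Phi$ is at least $1/(4m\kappa^2)$. The spectral gap of a reversible chain is at least $\Phi^2/2$ [Sinclair and Jerrum, 1989].

All the degrees sum to at most $2m\kappa(\phi+\eta)\le4m\kappa\phi$. The root has a known degree $d_0\ge\phi/\kappa$. The accepted leaves have total degree $(1+\eta)\phi$, distributed in proportion to $\pi$. Thus the root and the set of accepted leaves each have stationary probability at least $1/(4m\kappa^2)$. In particular, the walk comes within total variation distance $\zeta$ of stationarity in $O(m^2\kappa^4\ln(2m\kappa/\zeta))$ steps.

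For the first claim, we repeat independent walks until one ends at an accepted leaf, with $\zeta$ a small multiple of $\delta/(m\kappa^2)$. For the second, the ratio of the two stationary probabilities is $(1+\eta)\phi/d_0$. By the Chernoff bound, $O(m\kappa^2\epsilon^{-2}\ln(2/\delta))$ walks estimate both within relative error $\epsilon/8$, with $\zeta$ a small multiple of $\epsilon/(m\kappa^2)$.

Apart from $\epsilon^{-2}$ and polynomial factors, the running time is modest. It is therefore $O(\phi^{-3c\alpha})$, where $c$ depends only on $k$. Choose $\alpha\le\gamma/(3c)$. □

Theorem 3.1 entered only in the evaluation of cells. Independently of that theorem, we have reduced inference to $O^*(\epsilon^{-2}\Pr[e]^{-\gamma})$ exact counts on formulas of size $O(1+L)$.

**Corollary 6.2** *Under the hypotheses of Theorem 6.1, let $x$ be any instantiation with $\Pr[x|e]>0$. With probability at least $1-\delta$, an $(\epsilon,\delta)$-estimate of $\Pr[x|e]$ is computed in time*

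$$O^*\!\left(\frac{\Pr[e]^{-\gamma}}{\epsilon^2\Pr[x|e]}\right).$$

*If $(x,e)$, regarded as evidence, also has width at most $k$, time $O^*(\epsilon^{-2}\Pr[x,e]^{-\gamma})$ suffices.*

PROOF Given the stored estimates, the walks yield independent samples from a single distribution. Run them long enough that this distribution is within $\epsilon2^{-n}/8$ of the posterior. Its probability of $x$ then has relative error at most $\epsilon/8$. Sampling until $O(\epsilon^{-2}\ln(2/\delta))$ successes gives an $(\epsilon/8,\delta/2)$-estimate of that probability [Dagum et al., 2000]. Whenever the estimate is accurate, the number of samples is $O(\epsilon^{-2}\ln(2/\delta)/\Pr[x|e])$. For the second claim, estimate $\Pr[x,e]$ and $\Pr[e]$ separately. □

The corresponding bound for logic sampling has $\gamma=1$ [Dagum and Horvitz, 1993, Corollaries 8.1 and 8.2].

## 6.2 A Variant of Likelihood Weighting

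The constants in Theorem 6.1 are enormous. A weaker exponent can be obtained with small constants and without Theorem 3.1. We combine the forcing pass with runs of straight simulation that need not come near convergence. The resulting weights can be truncated at $a=11\Pr[e]^{1/k}$.

**Theorem 6.3** *For evidence of width at most $k$ with $\Pr[e]>0$, forcing passes and straight simulation alone give an $(\epsilon,\delta)$-estimate of $\Pr[e]$. With probability at least $1-\delta$, the running time is $O^*(\epsilon^{-2}\Pr[e]^{-(1-1/k)})$.*

PROOF See Appendix, Part II. □

## 6.3 Limits of the Analysis

Two natural strengthenings of Theorem 6.1 would give algorithms of running time $N^{O(\gamma s)+O(1)}$, for every $\gamma>0$, for problems about sets of $s$ vertices in an $N$-vertex graph. We know of no such algorithms.

*Unbounded width.* Take $s$ groups of $N$ roots, with one root for each vertex and prior $1/N$. Let the findings say that no group has two roots on, and that the vertices whose roots are on dominate the graph. If there is a dominating set of size at most $s$, then $\Pr[e]\ge(3N)^{-s}$, and a posterior sample exhibits one.

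*Replacing $\epsilon^{-2}$ by $\epsilon^{-\gamma}$.* Take a root of prior odds $u$ for each vertex. For each edge, let a finding say that its ends are not both on. The width is 3, and

$$(1+u)^N\Pr[e]=\sum_jI_ju^j,$$

where $I_j$ counts independent sets of size $j$. Fix $s$, and estimate this sum at $u=r/N^2$ for $r=1,\dots,2s+1$, with $\epsilon=N^{-2s-1}$. The terms of degree above $2s$ contribute $O(N^{-2s-1})$. Interpolation in $r$ gives $I_s$ within $O(1/N)$, and hence exactly for large $N$.

# 7 Summary and Conclusions

For evidence of bounded width, the factor $1/\Pr[e]$ in the running time of logic sampling is not inherent in the inference problem. It can be lowered to any positive power, whatever the conditional probabilities. Thinning and repair remove the rare causes, sparsification leaves problems of size $O(\ln(1/\Pr[e]))$, and a tree walk removes the remaining error.

The result is asymptotic, and its time bound depends on Theorem 3.1. The reduction and Theorem 6.3 do not depend on that theorem. Findings with unboundedly many parents, such as positive findings in large noisy-OR networks, lie outside the analysis.

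# Appendix

## Part I: Sparsification with Adaptively Presented Terms

We prove Lemma 5.1. The branching on hearts and petals is that of [Impagliazzo et al., 2001]. We apply it online, and we charge its cost to disjoint false terms rather than to the number of variables.

Put $\theta_r=B^{3^r-1}$, so that $\theta_0=1$. The procedure keeps a family of *active* terms, initially empty. If a presented term $F$ contains an active term, it is reported false. Otherwise $F$ is tested, and, if it is false, we call RECORD($F$):

1. If $F$ contains an active term, return.
2. Deactivate the active terms that contain $F$. Then activate $F$.
3. Look for a nonempty $H\subsetneq F$ that lies in at least $\theta_r$ active terms of size $|F|$, where $r=|F|-|H|$. If there is none, return. Otherwise take the first such *heart* $H$, list those terms with $F$ first, and test $H$.
4. If $H$ is false, call RECORD($H$). If $H$ is true, call RECORD on the *petal* $F'\setminus H$ of each listed term $F'$.

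Recursive calls receive smaller terms, so the procedure terminates. The transcript implies that every recorded term is false. No active term contains another. A term that contains an active term continues to contain one after each later execution of step 2.

Just before each activation, the following holds: for every nonempty $H$ and every $r\ge1$, fewer than $\theta_r$ active terms of size $|H|+r$ contain $H$. Indeed, if activating $F$ violates this condition, step 3 finds a heart. The next call then receives a proper subset of $F$. That subset contains no active term, so the call deactivates $F$ before it activates anything. Consequently, at all times,

$$\text{at most }\theta_r\text{ active terms of size }|H|+r\text{ contain }H\qquad(H\ne\emptyset,\ r\ge0). \tag{6}$$

Take a maximal family of terms that were ever active and lie on pairwise disjoint sets of coins. Let $v$ be its size. There are at most $2kv$ literals on its coins, and every term that was ever active contains one of them. Let $n_j$ count the activations of terms of size $j$, and put $u_j=2kv+n_1+\dots+n_j$.

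By Equation 6, at most $2kv\,\theta_{j-1}$ terms of size $j$ are active at the end. Each activation of a smaller term deactivates at most $\theta_{j-1}$ terms of size $j$. Hence $n_j\le\theta_{j-1}u_{j-1}$. Since $1+\theta_{j-1}\le B^{3^{j-1}}$,

$$u_j\le2kv\,B^{(3^j-1)/2}. \tag{7}$$

Each negative test of a presented term causes an activation, and each activation causes at most one test of a heart. The number of tests is therefore at most $2u_k+t+1\le Q(v)$, because $B\ge4k$.

Consider a true heart whose petals have size $r$. At the time of the test, none of its $\theta_r$ petals contains an active term. When step 4 ends, each of them does. By Equation 6, applied at the time of the test, a literal belongs to at most $\theta_{r-1}$ of the petals. Step 4 has therefore activated at least $\theta_r/\theta_{r-1}=B^{2\cdot3^{r-1}}$ terms of size at most $r$.

Two such steps with the same $r$ are never nested, because nested calls have smaller petals. By Equation 7, their number is at most

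$$2kv\,B^{(3^r-1)/2-2\cdot3^{r-1}}\le2kv/B.$$

Summing over $r<k$, and adding the true presented terms, gives at most $Y(v)$ positive tests. □

## Part II: Likelihood Weighting with Short Runs

We prove Theorem 6.3. Let $P$ be one step of straight simulation on $\mathcal A$: choose a coin uniformly, and toss it again unless it is critical. This chain is reversible with respect to $\nu=\pi(\cdot\mid\mathcal A)$. Put $K=\lceil\ln(16/\epsilon)\rceil$ and $M=16K(n+K+2)$.

A *short walk* takes a number of steps that is uniform on $\{0,\dots,mK-1\}$. A *probe* from $z$ takes a short walk to $y$, draws a random order $\sigma$, and returns $V=1/w(y,\sigma)$.

A *trial* begins with a forcing pass, and has weight $\omega=0$ if the pass fails. If the pass outputs $y$ under the order $\sigma$, put $V_1=1/w(y,\sigma)$. Take a short walk from $y$ to $z$, draw independent probes $V_2,\dots,V_M$ from $z$, and set

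$$\omega=M/(V_1+\dots+V_M).$$

This weight combines the balance heuristic [Veach and Guibas, 1995] with a reversed chain, as in [Neal, 2001].

*Unbiasedness.* By reversibility, a trial uses the order $\sigma$, a walk of $s$ steps, and the states $y$ and $z$ with probability $\pi(z)V_1P^s(z,y)/(m!\,mK)$. This is $\pi(z)V_1$ times the probability of the corresponding probe from $z$. Let $\omega_z$ be the harmonic mean of $M$ independent probes from $z$. By the symmetry of these probes, every $g\ge0$ satisfies

$$\mathbf E[\omega\,g(\omega)]=\sum_{z\in\mathcal A}\pi(z)\,\mathbf E[V_1\,\omega_z\,g(\omega_z)]=\sum_{z\in\mathcal A}\pi(z)\,\mathbf E\,g(\omega_z). \tag{8}$$

In particular, $\mathbf E\omega=\phi$.

*Large weights.* Let $Z\subseteq\mathcal A$ have $\nu(Z)\ge\exp(-K)$. Let $q_s$ be the distribution of the chain after $s$ steps from $\nu(\cdot\mid Z)$. Let $d_s$ be the relative entropy of $q_s$ with respect to $\pi$. Then $d_s\ge L$ and $d_0\le L+K$.

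By the chain rule, an update of coin $i$ produces a distribution whose relative entropy is a sum of two parts. One is the relative entropy of the marginal of $q_s$ on the other coins. The other is the expected contribution of coin $i$ to $h$. By Han's inequality [Boucheron et al., 2013, Chapter 4], the $m$ marginal relative entropies sum to at most $(m-1)d_s$. Convexity now gives

$$m\,d_{s+1}\le(m-1)d_s+\mathbf E_{q_s}h.$$

Summing over $s<mK$ shows that $h$ has mean at least $L-1$ at the end of a short walk.

Put $X=\ln V-L/k$ for a probe started from $\nu(\cdot\mid Z)$. Equation 1 gives $\mathbf EX\ge-1$. Since $q_s\le\exp(L+K)\,\pi$, it also gives $\mathbf E\exp(X)\le\exp(L+K)$. Now

$$U:=\min\{\exp(X+1),\,L+K+2\}\ge X+2-\exp(X-L-K-1),$$

so $\mathbf EU\ge1-\exp(-1)>\frac12$. As $Z$ was arbitrary, the starting points $z$ with $\mathbf E_zU<\frac12$ have $\nu$-mass less than $\exp(-K)$.

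From every other $z$, the Chernoff bound shows that $M$ independent copies of $U$ average at least $\frac14$, except with probability $\exp(-K)$. When they do, $\omega_z\le4\exp(1)\,\phi^{1/k}<11\phi^{1/k}$. By Equation 8,

$$\mathbf E\bigl[\omega\,\mathbf 1[\omega>11\phi^{1/k}]\bigr]\le2\exp(-K)\,\phi\le\epsilon\phi/8. \tag{9}$$

*Stopping rule.* For $j=0,1,\dots$, put $a_j=11\cdot2^{-j/k}$. Average $\min(\omega,a_j)$ over $\lceil C\epsilon^{-2}a_j2^j\ln(2(n+1)/\delta)\rceil$ trials, where $C$ is a large absolute constant. Output the first average that is at least $2^{-j}/4$.

There are at most $n+1$ stages with $2^{-j}\ge\phi$. At each of them, Equation 9 places the expectation of the average in $[(1-\epsilon/8)\phi,\ \phi]$. By Bernstein's inequality, with probability at least $1-\delta$, all these averages are within $\epsilon2^{-j}/40$ of their expectations. The rule then stops by the last such stage, where $\phi>2^{-j}/2$. At the stage where it stops, $\phi\ge2^{-j}/5$, so the relative error is at most $\epsilon/4$. The number of trials is $O^*(\epsilon^{-2}\phi^{-(1-1/k)})$, and each takes polynomial time. □
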